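# Parrots Without Alignment: Optimal Generalization and Exact Task Composition with the Template-Content Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Meng, Lin and Zhang explain the reasoning of language models by a **template-content (T-C) structure**. Their generalization results require that the model already has the right classification of tokens and that samples are aligned token by token. We remove both assumptions.

For a template with a known sequence of $r$ slots, any T-C model that remembers its past samples makes at most $2r+1$ mistakes, and this number is exactly optimal. For a hierarchy of $N$ templates with unknown slots, $\tilde O(Nr/\varepsilon)$ samples give error $\varepsilon$ under any distribution. Under a regularity condition, $\tilde O(Nr)$ random samples force **every** remembering model to be **exactly** right on **all** of the exponentially many composed tasks. We prove lower bounds for each result. No sample bound depends on the vocabulary, the length of the wording or the length of the contents.

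## 1 Introduction

Large language models are trained to imitate text, yet they solve problems that their corpus does not contain. Yang et al. (2023) offer a structural explanation. A worked answer consists of a *template*, shared by all questions of a task, and *content*, which changes with the question. They prove three results (their Propositions 3.4, 3.5 and C.2):

- Transformers that respect this division exist.
- Such a Transformer reproduces the template of a remembered sample on new questions.
- In a hierarchy of templates, it can combine levels taken from different samples.

They argue from this that the space to be learned shrinks from exponential to linear, and then to logarithmic in the number of tasks.

These results leave the learning problem open. The Transformer is built from the true classification of tokens, which a corpus does not provide. Samples must be aligned token by token, which fails as soon as one name is longer than another. Composition requires suitable samples for each target answer. The linear and logarithmic rates are not proved as sample bounds. So we ask: **how many raw, unaligned samples must a parrot remember before it is forced to generalize?**

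Our starting observation is that an answer, read as a number, is a polynomial in **two unknowns for each stretch of fixed wording**, however long the stretch is. For a single template, a change of variables makes this dependence linear. For a hierarchy, we also show that a model that is right on most tasks can be rewritten to differ from the truth in few templates. This turns small error into zero error.

Our contributions are:

1. An explicit T-C Transformer whose size does not depend on the context window (Theorem 3.3).
2. The exact mistake bound for within-task generalization (Theorem 3.4).
3. A tight distribution-free sample bound for hierarchies (Theorem 4.1).
4. Our main result, exact composition from a near-optimal number of samples, together with a polynomial-time algorithm when the copied contents can be located (Theorem 4.3).

## 2 Background and related work

**Capacity of Transformers.** The existence proof of Yang et al. adapts the universal approximation theorem of Yun et al. (2020) and gives no useful size bound. Universality of causal Transformers is now known uniformly over context lengths, for regular contexts (Furuya et al., 2024, 2026). Smolensky et al. (2024) program Transformers for templatic generation. These works concern expressive power rather than sample size.

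**Learning to reason.** Joshi et al. (2025) introduced PAC learning of autoregressive chains of thought. Hanneke et al. (2026) removed the dependence on the generation length, and Li (2026) obtained the optimal rate in terms of a dimension of the next-token class. For Transformers that dimension grows with the number of weights (Yang, Srebro and Li, 2026), and hence with the amount of wording to be stored. These bounds also concern only the training distribution.

The closest result on composition is by Abedsoltan et al. (2025). Under an identifiability assumption, $\tilde O(D)$ tasks generalize to $D^d$ tasks when each of $d$ steps emits one token, so that the steps are aligned. We allow nesting, copying and unknown boundaries, and show that $\Omega(dD)$ samples are then necessary.

**Templates and word equations.** Our templates are the patterns of Angluin (1980), observed together with their substitutions. Mayer et al. (2017) learn hierarchical templates that use each child once, in order, from *chosen* examples.

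We borrow several tools. Encoding words by polynomials goes back to Albert and Lawrence (1985) and Guba (1986), and Saarela (2015) uses its linearity at fixed lengths. Cutting varieties by test points is the method of Heintz and Schnorr (1980). Lemma C.1 is in the spirit of the self-correction argument of Blum et al. (1993). Moving common prefixes is a standard normalization of transducers.

## 3 Template-content structure without alignment

### 3.1 Is one remembered sample enough?

Suppose the content is "2" and the answer is "half of 2 is 2/2". Nothing in this sample says which occurrences of "2" were copied. A second sample with a longer content shifts the later tokens, so the two answers cannot be compared position by position. We need a definition that allows such shifts, and a bound on how long the ambiguity can last.

### 3.2 Templates with contents of any length

Let $V$ be a finite vocabulary containing two tokens $a\neq b$.

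**Definition 3.1 (Library).** A *hierarchy* is a finite rooted tree of depth $d\ge1$ in which each node has at most $r$ children. Its leaves form the set $Z$ of content labels. A *template* at an internal node $v$ is a word
$$u_0\,c_1\,u_1\cdots c_s\,u_s,\qquad s\le r .$$
Its *segments* $u_i\in V^*$ are arbitrary strings. Its *slots* $c_i$ are children of $v$, possibly repeated. A *library* $\theta$ lists $D_v$ templates at each internal node $v$.

**Definition 3.2 (Problem and answer).** A *task* $t$ chooses one template $t_v\in[D_v]$ at each internal node. Put $A_z(t)=z$ for a leaf $z$. The *pattern* $A_v(t)$ is the chosen template at $v$ with each slot $c$ replaced by $A_c(t)$.

A *question* $w$ assigns a string $w_z\in V^*$ to each leaf. The *answer* $\theta(t,w)$ to the *problem* $(t,w)$ is the root pattern with each $z$ replaced by $w_z$. A *sample* is a problem together with its true answer, given as a plain string. A library *remembers* the sample if it gives that answer.

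We write
$$N=\sum_v D_v,\qquad S=N(r+1),$$
and $\|\theta\|$ for $N$ plus the total length of all templates.

A *flat* task has $d=N=1$. Under the definition of Yang et al., a fixed prompt and questions of a fixed length yield the same template tokens at the same positions. This is the flat case with one-token contents. Like them, we take the ability to produce the contents as given.

A **T-C Transformer** is a causal Transformer that generates the answers of some library, on all problems that fit in its window. Our statements about remembering libraries apply to such Transformers, whatever their size and however they were trained.

### 3.3 Learning remains possible

**Theorem 3.3 (Small T-C Transformers exist).** For every library $\theta$ and every context window, there is a causal softmax Transformer that generates the answers of $\theta$ under greedy decoding. It has $O(d)$ blocks, two of which use attention. Apart from the fixed position encoding $(i,i^2)$, it has $O(r\|\theta\|+|V|)$ nonzero weights.

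**Theorem 3.4 (Within-task generalization).** Consider a flat task whose sequence of $r$ slots is known and whose segments are unknown.

1. Every set $Q$ of questions has a subset of size at most $2r+1$ such that any template remembering the answers on the subset is correct on all of $Q$.
2. Let questions arrive in any order, with each answer revealed after the prediction. A learner that always uses a template remembering the past makes at most $2r+1$ mistakes. After $m$ independent samples from any distribution, its expected error is at most $(2r+1)/(m+1)$. A remembering template can be found in polynomial time.
3. If the slots have distinct labels, every deterministic learner can be forced to make $2r+1$ mistakes.

An answer counts as correct only if all of its tokens are correct. The proofs are in Appendix A.

## 4 Hierarchical template-content structure

### 4.1 Why tasks need not be learned one by one

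A hierarchy has $\prod_v D_v$ tasks, so applying Theorem 3.4 to each would take exponentially many samples. The tasks share segments, however, and this can be exploited even though the segment boundaries are hidden. From now on, the slot sequences are unknown too.

Fix the hierarchy, the numbers $D_v$, and an integer $\Delta\ge r+1$. Let $\mathcal L$ be the class of libraries in which every root pattern contains at most $\Delta$ occurrences of segments, counting empty ones. The choice $\Delta=(r+1)^d$ covers all libraries. The choice $\Delta=S$ covers those in which no template repeats an internal child.

**Theorem 4.1 (Generalization under any distribution).** Let the true library lie in $\mathcal L$, and draw
$$m\ \ge\ \frac2\varepsilon\Big(3S\ln(2\Delta)+\ln\frac1\delta\Big)$$
independent samples from any distribution on problems. With probability at least $1-\delta$, every library in $\mathcal L$ that remembers them has error less than $\varepsilon$.

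Conversely, let $N\ge1$, $r\ge4$, $\Delta=r+1$, $\varepsilon\le1/8$ and $\delta\le1/100$. For some hierarchy, this guarantee requires $m=\Omega(S\log\Delta/\varepsilon)$, and every learner requires $m=\Omega(S/\varepsilon)$.

### 4.2 Remembering leads to exact task composition

Task composition asks for correctness on every task, including tasks that are exponentially unlikely in training. This requires that the samples exercise every template.

**Definition 4.2.** A library is *regular* if each template mentions every child of its node, and no internal child fills two consecutive slots. Samples are *diverse* if they are independent and identically distributed as follows:

- The task is uniform.
- Given the task, the contents are independent and nonempty.
- Given the task and its own length, no content takes a single value with probability greater than $1/2$.

Regularity allows contents to repeat freely. It also allows a sub-template to repeat when another slot lies in between.

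**Theorem 4.3 (Exact composition).** Let $\theta\in\mathcal L$ be regular, and draw
$$m\ \ge\ 48\,S\ln(2\Delta)+16\,N\ln(2N/\delta)\tag{1}$$
diverse samples.

1. With probability at least $1-\delta$, every regular library in $\mathcal L$ that remembers the samples agrees with $\theta$ on **every task and every question**.
2. Suppose the learner is also told where each content was copied, though not which template produced the other tokens. Then, with probability at least $1-3\delta$, it can compute such a library in time polynomial in the input size, $\|\theta\|$ and $\Delta$.
3. Consider learners that are correct on all problems with probability at least $3/4$, for every regular target with $r=1$. They need $\Omega(N\log N)$ samples when $d=1$. They need more than $d(D-1)$ samples on a path of $d$ internal nodes with $D$ templates each.

Thus (1) is optimal in the worst case, up to a constant factor, when $r$ and $\delta$ are fixed and $\Delta\le N^{O(1)}$.

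For example, take $d$ levels with $D\ge2$ templates each, where every template invokes the next level once. There are $M=D^d$ tasks, and we may take $\Delta=d(r+1)$. For fixed $D$, $r$ and $\delta$, all of them are learned from $O(\log M\log\log M)$ samples, and $\Omega(\log M)$ are necessary. This proves the **logarithmic** rate proposed by Yang et al., up to the factor $\log\log M$. The proofs are in Appendices B and C.

## 5 Conclusions and limitations

The T-C structure yields generalization and composition without token labels or alignment. The sample cost is governed by the number of slots, regardless of how much text lies between them.

Several limitations remain.

- The hierarchy, the task choices and the contents are given to the model. Contents may be any known functions of the question, but we do not learn those functions, and the Transformer of Theorem 3.3 only copies them.
- Yang et al. allow general dependence between levels and obtain modularity from a consistency condition on samples. Our libraries are modular by definition.
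- Generation is deterministic, and we do not analyze gradient descent.
- We do not know whether the factor $\log\Delta$ is necessary when $\Delta$ is much larger than $r$.

## A Existence and within-task generalization

### A.1 Preliminary

Identify $V$ with $\{1,\dots,B-1\}$. For a string $y=y_1\cdots y_n$, put $\operatorname{val}(y)=\sum_i y_iB^{i-1}$. This map is injective because no digit is zero.

Let $G$ be the group of pairs $(p,q)\in\mathbb C^2$ with $q\neq0$, under
$$(p,q)(p',q')=(p+qp',\,qq').$$
The map $y\mapsto(\operatorname{val}(y),B^{|y|})$ is an injective monoid homomorphism, so we regard $V^*$ as a subset of $G$. Both coordinates of a product with at most $\Delta$ unknown factors are polynomials of degree at most $\Delta$ in the coordinates of those factors.

### A.2 The existence of a small T-C Transformer

*Proof of Theorem 3.3.* A block consists of masked multi-head attention and a ReLU network with one hidden layer, both with residual connections. As in Yang et al., there is no layer normalization.

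The input lists the choices $t_v$, one token each, at positions $1,\dots,e_0$. It continues with $w_{z_1}\#_1\cdots w_{z_k}\#_k$, where $Z=\{z_1,\dots,z_k\}$. Let $e_j$ be the position of the separator $\#_j$. Number all tokens by positive integers. The embedding at position $i$ holds the token number, the values $1,i,i^2$, and one flag for each separator. These coordinates are never overwritten.

We first use hard attention and describe the computation at a position $i\ge e_k$. This position must output answer token number $i-e_k+1$.

*Gates.* Let $\ell_1,\dots,\ell_h$ be integer-valued affine forms. Let $y$ be an affine form that is nonnegative whenever all $\ell_j\ge0$. There are finitely many inputs, so for large $M$,
$$y\cdot\mathbf 1[\text{all }\ell_j\ge0]=\operatorname{ReLU}\Big(y-M\sum_j\operatorname{ReLU}(-\ell_j)\Big).$$
Such a gate takes two blocks, and gates can run in parallel. An equality test is two inequalities.

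*Reading the problem.* The score $2\pi i'-i'^2$ over positions $i'$ is maximized at $i'=\pi$. In the first attention layer, one head per internal node uses this score to read $t_v$. One head per separator scores its flag and reads $e_j$.

*Lengths.* Put $L_{z_j}=e_j-e_{j-1}-1$. Going up the tree, the length $L_v$ of the text produced at $v$ is, for each value of $t_v$, affine in the children's lengths. So $L_v$ is a sum of $D_v$ gates.

*Locating the token.* Going down the tree, we compute $p_v$. This is the index of the required token within the copy of $v$ that contains it, or $0$ if no copy does. Start with $p_{\rm root}=i-e_k+1$.

For each symbol of each template $\nu$ at $v$, let $o$ be the length of the text produced by the preceding symbols. It is affine in the children's lengths.

- A slot $c$ adds $(p_v-o)\,\mathbf 1[t_v=\nu,\ 1\le p_v-o\le L_c]$ to $p_c$.
- A token $\sigma$ adds $\sigma\,\mathbf 1[t_v=\nu,\ p_v=o+1]$ to an output coordinate $\omega$.

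Another gate adds the number of the end token to $\omega$ if $p_{\rm root}>L_{\rm root}$.

*Copying.* Compute $\pi=\sum_j(e_{j-1}+p_{z_j})\mathbf 1[p_{z_j}\ge1]$. The second attention layer reads the token at position $\pi$, or at position $1$ if $\pi=0$. A gate adds it to $\omega$ if $\pi\ge1$. Now $\omega$ is the required token, and the logits $2\sigma\omega-\sigma^2$ select $\sigma=\omega$ with margin at least $1$.

Every attention maximizer used at position $i$ is unique, and only embedding coordinates are read from other positions. Use softmax with all scores multiplied by $\lambda$. As $\lambda\to\infty$, the logits converge to those above on each of the finitely many inputs. So one large $\lambda$ works for all of them.

There are $O(\|\theta\|)$ gates with $O(r)$ weights each. Each node and each token needs $O(1)$ further weights, and there are at most $1+rN$ nodes. Each level takes $O(1)$ blocks. ∎

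### A.3 Within-task generalization

*Proof of Theorem 3.4.* Let $w_1,\dots,w_r$ be the strings filling the slots. Put $\alpha_i=|u_0\cdots u_{i-1}|$ and $\beta_i=|w_1\cdots w_i|$. Then
$$\operatorname{val}(u_0w_1\cdots w_ru_r)=\sum_{i=0}^r\big[B^{\alpha_i}\operatorname{val}(u_i)\big]\,B^{\beta_i}+\sum_{i=1}^r\big[B^{\alpha_i}\big]\,B^{\beta_{i-1}}\operatorname{val}(w_i).$$
The bracketed factors depend only on the template, and the others only on the question. So this is an inner product $\langle\psi(u),\varphi(w)\rangle$ in $\mathbb Q^{2r+1}$. Two templates that agree on some questions therefore agree on every question whose vector $\varphi$ lies in the span of theirs.

For part 1, choose a basis from $\varphi(Q)$.

For part 2, each mistake increases the dimension of the span of the past questions. Among $m+1$ vectors, at most $2r+1$ lie outside the span of the others. Exchangeability then gives the bound on the expected error.

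To find a remembering template, compute its number $n$ of fixed tokens from any sample. Form a graph on pairs $(i,j)$ with $0\le i\le r$ and $0\le j\le n$. The pair means that the first $j+\beta_i$ tokens of each answer have been read, each sample using its own $\beta_i$. Add an edge to $(i,j+1)$ if all answers have the same next token. Add an edge to $(i+1,j)$ if each answer continues with its own $w_{i+1}$. The paths from $(0,0)$ to $(r,n)$ are exactly the remembering templates.

For part 3, consider templates consisting of one token from $\{a,b\}$ followed by $r$ blocks. Block $i$ is $aabaa$ with one of its four $a$'s replaced by slot $i$. First ask the question with all contents equal to $a$, which reveals only the first token. Then, for each $i$, keep the other contents equal to $a$ and ask two questions:

- With $w_i=aa$, the answer reveals only which side of $b$ holds slot $i$.
- With $w_i=b$, it reveals which of the two remaining places holds the slot.

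Each of these $2r+1$ questions has two answers consistent with the past. The adversary picks one that the learner did not predict. ∎

## B Generalization under any distribution

We use Bézout's inequality (Heintz, 1983) in the following form. Let $C\subseteq\mathbb C^n$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $C$. Then the irreducible components of $C\cap\{f=0\}$ have dimension less than $\dim C$, and their degrees sum to at most $\Delta\deg C$.

**Lemma B.1.** Let $x$ be a random element of a countable set. For each $x$, let $W_x\subseteq\mathbb C^n$ be the common zero set of some polynomials of degree at most $\Delta$. Call $y\in\mathbb C^n$ *bad* if $\Pr[y\notin W_x]\ge\varepsilon$. For independent draws $x_1,\dots,x_m$, the probability that $\bigcap_iW_{x_i}$ contains a bad point is at most $(2\Delta)^ne^{-\varepsilon m/2}$.

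*Proof.* Assume a bad point exists. We maintain a finite list of irreducible varieties. Each contains a bad point, and together they cover the bad points that have survived so far. The list starts as $\{\mathbb C^n\}$.

On drawing $x$, keep a listed variety $C$ if $C\subseteq W_x$. Otherwise choose a defining polynomial $f$ of $W_x$ that does not vanish identically on $C$. Replace $C$ by those components of $C\cap\{f=0\}$ that contain a bad point.

Give $C$ the weight $\deg C\cdot(2\Delta)^{\dim C}$. By Bézout's inequality, its replacements weigh at most half as much in total. Since $C$ contains a bad point, it is replaced with probability at least $\varepsilon$. The expected total weight after $m$ draws is therefore at most $(2\Delta)^n(1-\varepsilon/2)^m$. A nonempty list has weight at least $1$, so Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* There are at most $(r+1)^{rN}\le(2\Delta)^S$ choices of slot sequences. Fix one that is allowed in $\mathcal L$. The segments then have at most $2S$ coordinates. By Appendix A.1, giving the true answer to a problem is a polynomial condition of degree at most $\Delta$ in these coordinates. Lemma B.1 and a union bound give failure probability at most $(2\Delta)^{3S}e^{-\varepsilon m/2}\le\delta$.

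For the converse, let $g=2^h$ be the largest power of two with $2g\le r$. Take a root with $N$ templates and leaves $x_1,\dots,x_g,y_1,\dots,y_g$. All segments are empty. Template $\nu$ is $y_1\cdots y_g$ with each $x_i$ inserted after the first $j_{\nu i}\in\{0,\dots,g-1\}$ of the $y$'s, ties being ordered by $i$. The true library has all $j_{\nu i}=0$.

For each $\nu$, each $i$ and each of the $h$ bit positions $\beta$, define a problem with task $\nu$:

- The content of $x_i$ is $ab$, and the other $x$'s are empty.
- For every $j\le g$, the contents of $y_1,\dots,y_j$ spell a prefix of $abab\cdots$ whose length has the parity of bit $\beta$ of $j$.

Inserting $ab$ after an even prefix gives the true answer. Inserting it after an odd prefix creates $aa$, which the true answer does not contain. So a library of this form errs on the problem exactly when bit $\beta$ of $j_{\nu i}$ is $1$. Its set of errors can thus be any subset of these $M=Ngh=\Omega(S\log\Delta)$ problems.

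Give each of them probability $2\varepsilon/M$, and put the remaining mass on a problem with empty contents. If $m\le M/(8\varepsilon)$, Markov's inequality shows that at least half of them are unseen, with probability at least $1/2$. The library that errs exactly on the unseen ones remembers the samples and has error at least $\varepsilon$.

Finally, consider templates that list the pairs $\{x_i,y_i\}$ in turn, each pair in either order. With contents $a$ and $b$ for one pair and all others empty, the answer is $ab$ or $ba$. This gives a binary class that shatters $Ng\ge2$ problems. For $\varepsilon\le1/8$ and $\delta\le1/100$, learning a binary class that shatters $n\ge2$ points requires $\Omega(n/\varepsilon)$ samples (Ehrenfeucht et al., 1989). ∎

## C Hierarchical generation

### C.1 How far is a nearly correct library from the truth?

A *$G$-library* is a library whose segments may be arbitrary elements of $G$. All $G$-libraries below are regular and obey the bounds $r$ and $\Delta$. Their patterns have the form
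$$\gamma_0\,z_1\,\gamma_1\cdots z_n\,\gamma_n,\qquad n\ge1,$$
with *letters* $z_i\in Z$ and *gaps* $\gamma_i\in G$. Adjacent segments are multiplied in $G$. Two patterns are equal when all their letters and gaps are equal. Let $Z_v$ be the set of leaves below $v$.

Regularity has two consequences.

**(R1)** The letters of $A_v(t)$ determine the slot sequence of the chosen template and the boundaries between its slots. To read them off, replace each letter by the child of $v$ whose subtree contains it, and merge consecutive repetitions of the same internal child.

**(R2)** For internal $v$, take the first maximal run of $Z_v$-letters in the root pattern, with its inner gaps and its two bordering gaps. This equals $xA_v(t)y$, where $x,y\in G$ depend only on the choices outside the subtree of $v$.

To prove (R2), expand the root while leaving $v$ as a letter. This letter occurs, because every child is mentioned. Any two adjacent letters come from consecutive slots of one occurrence of a template. If both letters were $v$, those slots would hold the same internal child, which is excluded. So $x$ and $y$ are the gaps around the first $v$.

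Wording can be moved between a node and its parent without changing any answer. Choose $f_v,g_v\in G$ for each node, equal to the identity at the root and at the leaves. The corresponding *transfer* replaces each template at $v$ by
$$f_v^{-1}\,u_0\,(f_{c_1}c_1g_{c_1})\,u_1\cdots(f_{c_s}c_sg_{c_s})\,u_s\,g_v^{-1}.$$
By induction, it changes $A_v$ into $f_v^{-1}A_vg_v^{-1}$. It preserves slot sequences and root patterns. Transfers can be composed and inverted.

**Lemma C.1.** Suppose the root patterns of $G$-libraries $\theta$ and $\theta'$ differ on a fraction $\eta$ of the tasks. Then some transfer $\theta''$ of $\theta'$ differs from $\theta$ in at most $4\eta N$ templates.

*Proof.* The claim is trivial for $\eta\ge1/4$, so let $\eta<1/4$. Write $A,A',A''$ for the patterns of the three libraries. Probabilities refer to a uniform task.

Let $v$ be an internal node other than the root. By averaging, fix the choices outside its subtree so that the root patterns differ with conditional probability at most $\eta$. Whenever they agree, (R2) gives $xA_vy=x'A'_vy'$, with $x,y,x',y'$ now fixed. Put $f_v=x'^{-1}x$ and $g_v=yy'^{-1}$.

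Do this for each such $v$, and let $\theta''$ be the resulting transfer of $\theta'$. The patterns at $v$ depend only on choices in its subtree, so
$$\Pr[A''_v\neq A_v]\le\eta\quad\text{for every node }v.\tag{2}$$

Call template $\nu$ at $v$ *typical* if $\Pr[A''_v\ne A_v\mid t_v=\nu]\le1/2$. By (2) and Markov's inequality, at most $2\eta D_v$ templates at $v$ are not typical. It remains to show that a typical template is the same in $\theta''$ and $\theta$.

Its two slot sequences agree by (R1), since $A''_v=A_v$ for some task with $t_v=\nu$.

Now fix one of its segments, $u_i$. At most two children are adjacent to it, and their patterns are independent of $t_v$. Given $t_v=\nu$, with probability at least $1/2-2\eta>0$ we have $A''_v=A_v$ and also $A''_c=A_c$ for these children. Take such a task. The gap of $A_v$ that contains $u_i$ is
$$(\text{last gap of }A_{c_i})\cdot u_i\cdot(\text{first gap of }A_{c_{i+1}}),$$
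with one factor omitted for the first or last segment. By (R1), the corresponding segment $u''_i$ lies in the same gap of $A''_v$. The outer factors agree, so cancellation in $G$ gives $u''_i=u_i$. ∎

### C.2 From small error to zero error

Fix a $G$-library $\theta$. Let $\eta(\theta')$ be the fraction of tasks on which the root patterns of $\theta'$ and $\theta$ differ. We use two tests on a problem $(t,w)$:

- $\theta'$ passes the *pattern test* if the two root patterns are equal.
- $\theta'$ passes the *answer test* if they have the same product in $G$ after $w$ is substituted.

**Lemma C.2.** Fix either test, and draw $m$ diverse problems with $m$ as in (1). With probability at least $1-\delta$, no $G$-library $\theta'$ has all three of the following properties: $\eta(\theta')>0$; it passes on all $m$ problems; and it fails on a fresh problem with probability at least $\eta(\theta')/2$.

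*Proof.* Suppose $\theta'$ has these properties, and take $\theta''$ from Lemma C.1. It passes on the same problems as $\theta'$. It differs from $\theta$ in exactly $j$ templates, for some $1\le j\le4\eta(\theta')N$. Hence it fails with probability at least $j/(8N)$.

For given $j$, there are at most $N^j$ choices of these templates and at most $(2\Delta)^{(r+1)j}$ choices of their slot sequences. Their segments have at most $2(r+1)j$ coordinates, and all other segments are those of $\theta$. Passing on a problem is a system of equations of degree at most $\Delta$ in these coordinates.

By Lemma B.1 and (1), the probability that such a $\theta''$ passes on all $m$ problems is at most
$$\sum_{j\ge1}\Big(N(2\Delta)^{3(r+1)}e^{-m/(16N)}\Big)^j\le\sum_{j\ge1}(\delta/2)^j\le\delta.\qquad∎$$

*Proof of Theorem 4.3(1).* We first show that two distinct patterns over $V\cup Z$ give different answers with probability at least $1/2$ under diverse contents.

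Condition on the content lengths. For each pattern, the value $\operatorname{val}$ of its answer is affine in the numbers $\operatorname{val}(w_z)$. The coefficient of $\operatorname{val}(w_z)$ is $\sum_oB^o$, where $o$ runs over the offsets of the copies of $z$. These offsets are distinct because contents are nonempty.

Suppose some $z$ has different sets of offsets in the two patterns. Then its two coefficients differ. Given the other contents, at most one value of $w_z$ makes the answers equal, and this value has probability at most $1/2$. Suppose instead that all sets of offsets agree. Then equal answers would force equal patterns, so the answers always differ.

Every regular $\theta'\in\mathcal L$ therefore fails the answer test with probability at least $\eta(\theta')/2$. By Lemma C.2, with probability at least $1-\delta$ all remembering ones have $\eta(\theta')=0$. They then have the true root pattern on every task, and so the true answer to every question. ∎

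### C.3 Computing the library

*Proof of Theorem 4.3(2).* The learner now sees the root pattern of each sample. Let $\bar\theta$ be the image of $\theta$ under the homomorphism $(p,q)\mapsto(0,q)$, which keeps only lengths.

With probability at least $1-3\delta$, three events hold. The conclusion of Lemma C.2 holds for the pattern test with target $\theta$. It also holds with target $\bar\theta$. Finally, every template is chosen in some sample, since $Ne^{-m/N}\le\delta$. Assume all three.

*Slots.* By (R2) and (R1), all slot sequences can be read from the samples. Each observed gap is then a known ordered product of unknown segments.

*Segments in $G$.* Call a $G$-library *normalized* if, at every internal node other than the root, template $1$ has the identity as its first and last segments. Every $G$-library has exactly one normalized transfer, because these conditions determine $f_v$ and $g_v$ from the leaves upward. Let $\theta^\circ$ be the normalized transfer of $\theta$.

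A normalized $G$-library that matches the sample patterns has $\eta=0$, by Lemma C.2. By Lemma C.1 it is a transfer of $\theta$, so it equals $\theta^\circ$. The same uniqueness holds for $\bar\theta$.

Write the unknown segments as $(p_s,B^{\ell_s})$, and solve two linear systems.

1. Require that the $\ell_s$ in each observed gap sum to its length, with $\ell_s=0$ on the segments fixed by normalization. Every real solution defines a normalized library $(0,B^{\ell_s})$ that matches $\bar\theta$ on the samples. So the solution is unique and gives the exponents of $\theta^\circ$.
2. With these exponents fixed, the value of each observed gap is linear in the $p_s$. Require the observed values, with $p_s=0$ on the segments fixed by normalization. The unique solution is $\theta^\circ$.

The normalizing elements $f_v,g_v$ are strings of length at most $\|\theta\|$. So the $\ell_s$ are integers with $|\ell_s|\le3\|\theta\|$, and Gaussian elimination takes polynomial time. From $\theta^\circ$ we can compute the true root pattern of any task.

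*Segments as strings.* Going up from the leaves of $\theta$, at each non-root internal node move the longest common prefix of its first segments into the parent. Do the same with the longest common suffix of its last segments. This gives a library $\theta^*\in\mathcal L$ with the same root patterns.

We recover $\theta^*$ from the leaves upward. At $v$, fix all other choices and let $t_v$ range over $[D_v]$. By (R2), the root patterns give $xA_vy$ for fixed strings $x,y$. The children's patterns are already known, so for each template we obtain $xu_0,u_1,\dots,u_{s-1},u_sy$. At the root, $x$ and $y$ are empty. Elsewhere, $x$ is the longest common prefix of the strings $xu_0$, and $y$ is the longest common suffix of the strings $u_sy$. This determines all templates at $v$. ∎

### C.4 Lower bounds for composition

*Proof of Theorem 4.3(3).* Use one leaf $z$, with content uniform on $\{a,b\}$.

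For $d=1$, let each template be $az$ or $bz$, independently and uniformly. If $m\le\frac12N\ln N$, the coupon collector bound leaves some template unseen with probability $1-o(1)$. The learner then succeeds with probability at most $1/2$.

For the path, let template $\nu$ at node $v$ be $a^{\ell_{v\nu}}c$, where $c$ is the only child of $v$. The answer is $a^{\langle\ell,\chi_t\rangle}w_z$, where $\chi_t\in\{0,1\}^N$ marks the chosen templates. The vectors $\chi_t$ span a space of dimension $d(D-1)+1$.

Let $m\le d(D-1)$. Then some integer vector $\kappa$ is orthogonal to every sampled $\chi_t$ but not to every $\chi_t$. Libraries on a line $\ell+\mathbb Z\kappa$ produce the same samples, and pairwise different answers on some task. For fixed problems and fixed random choices of the learner, it succeeds for at most one library on each line.

At most $\|\kappa\|_1M^{N-1}$ such lines meet $[M]^N$. So for $\ell$ uniform in $[M]^N$, the success probability is at most $\|\kappa\|_1/M$. There are finitely many possible lists of sampled tasks, so this tends to zero uniformly as $M\to\infty$. ∎
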